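% Claude. Autonomous unpublished manuscript
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theore}{Unused}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{openquestion}{Open Question}
\newcommand{\E}{\mathop{\bf E}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcomm{\cH}{\mathcal H}
\end{document}
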